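# How Sparse Should a Random Mask Be? Error Bounds for Compressed Sensing under Poisson or Poisson-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Bohra, Gurumoorthy and Rajwade bounded the error of compressive reconstruction under Poisson-Gaussian noise, using a random mask with half of its entries open. For $N$ measurements, intensity $I$ and read-out variance $\sigma^2$, their bound on the squared error is at best of order $N(I+\sigma^2N)$. We ask how far it can be improved by changing the open fraction, the gain and the estimator. For $s$-sparse signals with $m$ pixels, the results are as follows. (1) Let $N\ge Cs\log m$. An open fraction of $\sqrt{(\log m)/N}$, a flux-preserving gain and a convex estimator give squared error $O(\sqrt{N\log m}\,(I+\sigma^2N))$ in any given orthonormal basis. (2) In one explicit basis, no open fraction, admissible gain or estimator does better in the worst case over signals. This lower bound assumes $N\asymp s\log m$, $s\ge C\log^6m$, $m\ge N^5$ and $I^2\ge s^{3/2}(I+\sigma^2N)\log m$. In that regime the attainable improvement is a factor of order $\sqrt s$. Sparser masks fail because many undetectable sources can together imitate one bright pixel. The lower bound concerns masks with independent on-off entries, not all flux-preserving matrices.

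## I. Introduction

A compressive camera observes a non-negative signal $x\in\mathbb R^m$ through $N$ independent measurements
$$y_i\sim \mathrm{Poisson}\big((\Phi x)_i\big)+\eta_i,\qquad \eta_i\sim\mathcal N(0,\sigma^2). \tag{1}$$
The matrix $\Phi$ is non-negative. It must also be *flux-preserving*, meaning that every column sums to at most one. We write $I=\|x\|_1$ and $x=\Psi\theta$, where $\Psi$ is an orthonormal basis and $\theta$ is sparse or compressible.

Garg et al. [1] analysed (1) through variance stabilization. They use the random masks of [2], whose entries are $0$ or $1/N$, and take the open fraction to be $1/2$. Their Theorems 2 and 4 bound the squared error for sparse signals by a quantity of order at least $N(I+\sigma^2N)$. They list lower bounds as an open problem.

For Poisson noise, the minimax squared error is of order $sI\log m$ at high intensity, provided that all matrix entries are of order $1/N$ and a restricted isometry condition holds [3]. Convex estimators are studied in [4], [5]. Very sparse masks give good $\ell_1$ error for signals that are sparse in the pixel basis [6], [8]. A sparse mask can also have a larger gain without violating flux preservation. This suggests making the mask as sparse as identifiability allows. For the $\ell_2$ error considered in [1], we show that this is the wrong choice.

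The contributions are the following.

1. We prove an upper bound for all open fractions between $\sqrt{(\log m)/N}$ and $1/2$, when $N\ge Cs\log m$. At the sparse end it replaces the factor $N$ of [1] by $\sqrt{N\log m}$. It covers compressible signals in any given basis, and the estimator needs neither $I$ nor $\sigma$.
2. We prove a lower bound for every open fraction and every estimator, in one explicit basis and in the regime stated in the abstract. It shows that $\sqrt{N\log m}$ is optimal within this family of masks.
3. We show that the stabilized program used in the experiments of [1] cannot realize this gain with any flux-preserving matrix.

Section II fixes notation. Section III states the theorems, and Section IV draws their consequences. Section V compares them with earlier work. All proofs are in Section VI.

## II. Preliminaries

Throughout, $\ell=\log m$ and $2\le N\le m$. The letters $c,C$ denote positive absolute constants that may change between lines. A subscript $K$ indicates dependence on $K$.

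### A. Construction of Sensing Matrices

Let $B\in\{0,1\}^{N\times m}$ have independent Bernoulli($q$) entries. For a fixed number $D$, put
$$\Phi=B/D,\qquad d=qN. \tag{2}$$
We call $q$ the *open fraction* and $1/D$ the *gain*. A column of $\Phi$ has mean sum $d/D$, so we call the gain *admissible* if $D\ge d$.

The matrices of [1], [2] have $D=N$ and $q=1-p$. This describes a camera that blocks the light at closed entries. Taking $D$ of order $d$ describes a system that divides the light of each pixel among its open entries.

Two quantities recur:
$$q_*=\sqrt{\ell/N},\qquad \mathcal E=DI+\sigma^2D^2/q .$$
For $q=1/2$ and $D=N$ we have $\mathcal E=N(I+2\sigma^2N)$. For $D=2d$ we have $\mathcal E=2d(I+2\sigma^2N)$.

### B. Signals and Minimax Error

Let $\mathcal X$ be the set of $x\succeq0$ with $\|x\|_1=I$ and $\|\Psi^Tx\|_0\le s$. Define
$$\mathcal M(\Phi,\Psi)=\inf_{\hat x}\ \sup_{x\in\mathcal X}\ E\|\hat x(y)-x\|_2^2 .$$
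The estimator may know $\Phi,\Psi,s,I$ and $\sigma$. The supremum is taken after the mask is drawn, as in the uniform guarantees of [1].

The lower bound uses the following basis $\Psi_0$. On the first $\lfloor m/2\rfloor$ pixels, the *point pixels*, it is the identity. On the remaining pixels, the *field*, it is the DCT. Thus a few point sources beside a uniformly lit field form a sparse signal.

### C. Probabilistic Tools

Besides Chernoff bounds and the Paley-Zygmund inequality, we use four standard facts.

**(T1) Bernstein's inequality.** Suppose each of $m$ variables is a sum of independent centred terms, bounded by $1$, with total variance at most $V$. Their expected maximum modulus is at most $C(\sqrt{V\ell}+\ell)$.

**(T2) Small-ball bound** ([13]; [14, Prop. 5.1]). Let $X_1,\dots,X_n$ be i.i.d. symmetric random vectors. Suppose $P(|\langle X_1,h\rangle|\ge2\xi)\ge Q$ for all $h\in T$. With probability at least $1-e^{-t^2/2}$,
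$$\inf_{h\in T}\Big(\sum_i\langle X_i,h\rangle^2\Big)^{1/2}\ge \xi Q\sqrt n-\frac{2}{\sqrt n}E\sup_{h\in T}\Big\langle\sum_iX_i,h\Big\rangle-\xi t .$$

**(T3) Contraction** [15, Thm. 4.12]. If the $a_k$ are independent and symmetric, and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, then
$$E\sup_{h\in T}\Big|\sum_k a_k\varphi(h_k)\Big|\le2E\sup_{h\in T}\Big|\sum_k a_kh_k\Big|.$$

**(T4) Talagrand's inequality** [16]. Let $Z$ be the supremum of the moduli of a separable family of sums of independent centred terms. Suppose each term is bounded by $\tau$ and each sum has variance at most $V$. Then $Z\le C(EZ+\sqrt{Vt}+\tau t)$ with probability at least $1-e^{-t}$.

## III. Theory

### A. Theorem for Properties of a Sparse Mask

**Theorem 1.** There are absolute constants $C_0,C_1$ with the following property. Fix an orthonormal $\Psi$, and let $N\ge C_0s\ell$ and $q_*\le q\le1/2$. With probability at least $1-5/m$, every column of $B$ has at most $2d$ ones, and
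$$\|h\|_2\le\frac{\|\Psi^Th\|_1}{4\sqrt s}+\frac{C_1}{\sqrt d}\|Bh\|_2\qquad\text{for all }h\in\mathbb R^m. \tag{3}$$

The proof is in Section VI-A. Two comments follow.

1. The number of measurements stays of order $s\log m$ as $q$ decreases to $q_*$.
2. Inequality (3) is one-sided. The restricted isometry property used in [1] requires much denser columns when $m$ is large [9].

### B. Key Theorem for the Upper Bound

**Theorem 2.** Assume the conditions and the event of Theorem 1, and let $D\ge2d$. Then $\Phi$ is flux-preserving. Put $\lambda=4C_1D\sqrt{s/d}$, and let $\theta^\star$ solve
$$\min_{\vartheta}\ \|\vartheta\|_1+\lambda\|y-\Phi\Psi\vartheta\|_2\quad\text{subject to }\Psi\vartheta\succeq0. \tag{4}$$
For every $x=\Psi\theta\succeq0$ with $\|x\|_1=I$ and every $\sigma\ge0$,
$$\big(E\|\theta^\star-\theta\|_2^2\big)^{1/2}\le C\sqrt{\mathcal E}+\frac{\|\theta-\theta_s\|_1}{\sqrt s},$$
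where $\theta_s$ retains the $s$ largest entries of $\theta$ in modulus.

**Remarks on the theorem and its proof:**

1. Take $q=q_*$ and $D=2d$. The noise term in the relative error $\|\theta^\star-\theta\|_2/I$ is then
$$C(N\log m)^{1/4}\sqrt{\frac1I+\frac{\sigma^2N}{I^2}} .$$
The corresponding prefactor in [1] is $N^{1/2}$.
2. The analysis in [1] needs the constraint $\|\Psi\vartheta\|_1=I$ and the assumption $\Phi x\succeq\mathbf 1$. Neither is needed here.
3. With $s=\lfloor N/(C_0\ell)\rfloor$, the parameter $\lambda$ depends only on the design of the camera.
4. Program (4) is the square-root LASSO [17]. Deducing its error from an inequality such as (3) is standard; see [18]. The new ingredient is Theorem 1.

### C. Theorem for a Single Poisson-Gaussian Measurement

Let $P_\gamma$ be the law of $\mathrm{Poisson}(\gamma)+\mathcal N(0,\sigma^2)$. For a vector $\gamma$, the same symbol denotes the product law.

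**Theorem 3.** Let $\gamma>0$.

1. If $\sigma>0$, let $p_\gamma$ be the density of $P_\gamma$ and put $r=1+\partial_\gamma\log p_\gamma(y)$. Then $r>0$, and for every real $y$,
$$|\gamma r+\sigma^2\log r-y|\le\tfrac12. \tag{5}$$
2. Suppose $\sigma=0$ or $\sigma\ge1$. If $0<\beta\le\min\{\gamma/20,\sqrt{\gamma+\sigma^2}\}$, then
$$\chi^2(P_{\gamma+\beta}\|P_\gamma)\le \frac{C_2\beta^2}{\gamma+\sigma^2}$$
for an absolute constant $C_2$.

This lets the lower bound use the exact likelihood, with no Gaussian approximation. The proof is in Section VI-C.

### D. Key Theorem for the Lower Bound

**Theorem 4.** Fix $K\ge1$. Suppose that
$$s\ell\le N\le Ks\ell,\qquad s\ge C_K\ell^6,\qquad m\ge N^5, \tag{6}$$
and that $\sigma=0$ or $\sigma\ge1$. Fix $q\in(0,1]$, $D\ge d$ and $I>0$, and put $u=q_*/q$. With probability at least $1-Cm^{-1/20}$ over the mask, the following holds.

1. If $d\ge\ell/4$, then
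$$\mathcal M(\Phi,\Psi_0)\ge c_K\min\Big\{\mathcal E,\frac{I^2}{s}\Big\}\Big(1+\frac{u^2}{\log^2(e+u)}\Big). \tag{7}$$
2. If $d<\ell/4$, then $\mathcal M(\Phi,\Psi_0)\ge I^2/2$.

**Remarks on the theorem and its proof:**

1. The first term in the parentheses is the usual cost of locating $s$ faint sources. The second term becomes large once $q\ll q_*$.
2. The second term comes from an imitation. A bright pixel lights about $d$ rows. We select about $s$ faint sources that together put exactly the same light on those rows. Their remaining light is spread over the other rows, where it does not reveal which sources were selected.
3. The bright pixel can exceed the detection threshold of an isolated source by a large factor. No estimator can reliably tell it from its imitation, so this part of the error is concentrated on two pixels.
4. The hard signals depend on the mask. The theorem says nothing about a signal chosen independently of it.

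The proof is in Section VI-D.

## IV. Results

This section states the consequences of the theorems. We report no numerical experiments.

### A. The Optimal Open Fraction

**Corollary 5.** Assume (6), $N\ge C_0s\ell$, and $I^2\ge s^{3/2}\ell(I+\sigma^2N)$, with any $\sigma\ge0$. Each statement below holds with probability at least $1-Cm^{-1/20}$, for fixed choices of its parameters.

1. For $q=q_*$, $D=2d$ and any $\Psi$, the matrix $\Phi$ is flux-preserving and
$$\mathcal M(\Phi,\Psi)\le C\sqrt{N\ell}\,(I+\sigma^2N).$$
2. For any $q$ and any $D\ge d$,
$$\mathcal M(\Phi,\Psi_0)\ge c_K\sqrt{N\ell}\,(I+\sigma^2N).$$

Suppose in addition that $I^2\ge sN(I+\sigma^2N)$.

3. For $q\ge\ell/(4N)$ and $D\ge d$, the bound in statement 2 can be multiplied by $u^{-1}+u/\log^2(e+u)$.
4. For $D=N$ and any $q$, we have $\mathcal M(\Phi,\Psi_0)\ge c_KN(I+\sigma^2N)$.

In this regime $\sqrt{N\ell}\asymp N/\sqrt s$ and $q_*\asymp s^{-1/2}$. Statements 1 and 2 show that the rate $N(I+\sigma^2N)$ can be improved by a factor of order $\sqrt s$, and by no more within the family (2).

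At the higher intensity, statement 3 and the second part of Theorem 4 show that only $q\asymp s^{-1/2}$ achieves this. Statement 4 shows that no improvement is possible if the gain stays at $1/N$.

### B. The Stabilized Estimator

The experiments in [1] solve
$$\min\|\vartheta\|_1\quad\text{subject to}\quad\big\|\sqrt{y+c_\sigma}-\sqrt{\Phi\Psi\vartheta+c_\sigma}\big\|_2\le2\sqrt N,\quad\Psi\vartheta\succeq0, \tag{8}$$
where $c_\sigma=3/8+\sigma^2$. Rows with $y_i+c_\sigma<0$ are discarded.

**Proposition 6.** Let $\Phi$ be any non-negative flux-preserving matrix. Let $\Psi$ be the identity or $\Psi_0$, and let $x=Ie_1$ with $I\ge N/4$. With probability at least $5/9$, every solution of (8) has squared error at least $NI/4$.

Thus the photon-noise term of [1] is intrinsic to (8) with this tolerance. Improving it requires a change of estimator as well as a change of mask.

## V. Conclusion, Comparisons to Prior Art and Future Work

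*Contributions:* In the regime of Corollary 5, we have determined up to constants the best worst-case error attainable with independent on-off masks. The worst case is over bases and signals. The optimum balances two effects: denser masks dilute the light of each pixel, and sparser masks let faint sources imitate a bright one.

*Comparisons:* Table I lists the closest bounds. The lower bound in [3] does not conflict with Theorem 2, because it assumes entries of order $1/N$.

**Table I.** Squared $\ell_2$ error for sparse signals at high intensity, with $N\asymp s\log m$.

| Work | Noise | Matrices | Upper bound | Lower bound |
|---|---|---|---|---|
| [1] | Poisson-Gaussian | $q=1/2$, $D=N$ | $N(I+\sigma^2N)$ at best | none |
| [3] | Poisson | entries of order $1/N$ | $NI$ | matching, for those matrices |
| This paper | Poisson-Gaussian | family (2), best $q$ and $D$ | $N(I+\sigma^2N)/\sqrt s$ | matching, for family (2) in basis $\Psi_0$, under (6) |

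Kueng and Jung [7] used the small-ball method to prove an $\ell_2$ null space property for Bernoulli masks. The number of rows they require grows as $q$ decreases. Abdalla [8] showed by expansion that sparse Bernoulli masks still recover pixel-sparse signals from the minimal order of measurements. That guarantee is of $\ell_1$ type, as is the one in [6] for Poisson noise. Theorem 4 shows that such guarantees do not imply optimal $\ell_2$ error.

The choice of open fraction is an old question in coded-aperture imaging [11], [12]. Those analyses do not treat worst-case sparse recovery.

Two ideas in the lower bound have earlier sources. Guruswami, Manohar and Mosheiff [10] built tree-shaped vectors that sparse random matrices nearly annihilate, and our imitation resembles such a tree of depth one. A small singular value alone does not give (7), so we also randomize the faint sources until their remaining light carries almost no information. That step uses soft covering [19], [20].

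*Future Work:* Three questions remain. (1) For $q\ll q_*$ we prove only a lower bound. (2) Our bounds match only when $N\asymp s\log m$ and $m\ge N^5$. (3) Structured masks and masks with several grey levels lie outside Theorem 4, and they may do better.

## VI. Proofs

### A. Proof of Theorem 1

Put $n=\lfloor N/2\rfloor$. Let $X$ have rows $X_i=B_{2i-1}-B_{2i}$ for $i\le n$, so that $\|Xh\|_2\le\sqrt2\|Bh\|_2$. Its entries are independent and symmetric, with values in $\{0,\pm1\}$. Each is non-zero with probability $\nu=2q(1-q)\in[q,2q]$.

Write $d'=n\nu$. The assumptions give
$$d/3\le d'\le d,\qquad \nu d'\ge\ell/3,\qquad d\ge\sqrt{C_0}\,\ell .$$
It suffices to prove $\|Xh\|_2\ge c\sqrt{d'}$ on
$$T=\{h:\|h\|_2=1,\ \|\Psi^Th\|_1\le4\sqrt s\},$$
because (3) is trivial for the other unit vectors.

**1) Column counts.** For large $C_0$, Chernoff bounds show that each of the following fails with probability at most $1/m$:

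- every column of $B$ has at most $2d$ ones;
- every column of $X$ has between $d'/2$ and $2d'$ non-zero entries;
- any two columns of $X$ are both non-zero in at most $15\nu d'$ rows.

For the last item, the count is binomial with mean $\nu d'$. It exceeds $15\nu d'$ with probability at most $2^{-15\nu d'}\le2^{-5\ell}$.

Put $\tau=8\sqrt\nu$. For $h\in T$ define $H=\{j:|h_j|>\tau\}$, so that $|H|\le t_0:=1/(64\nu)$.

**2) Vectors with $\|h_{H^c}\|_2^2\ge1/2$.** Let $f=h_{H^c}$ and $\zeta=\langle X_1,f\rangle$. Then $E\zeta^2=\nu\|f\|_2^2\ge\nu/2$, and
$$E\zeta^4\le\nu\tau^2\|f\|_2^2+3\nu^2\|f\|_2^4\le131(E\zeta^2)^2 .$$
The Paley-Zygmund inequality gives $P(|\zeta|\ge\sqrt\nu/2)\ge1/524$. Since $\langle X_1,h_H\rangle$ is symmetric and independent of $\zeta$, we obtain
$$P\big(|\langle X_1,h\rangle|\ge\sqrt\nu/2\big)\ge1/1048 .$$

By (T1),
$$E\sup_{h\in T}\Big\langle\sum_iX_i,h\Big\rangle\le4\sqrt s\,E\Big\|\Psi^T\sum_iX_i\Big\|_\infty\le C\sqrt{sn\nu\ell}.$$
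Apply (T2) with $\xi=\sqrt\nu/4$ and $t=\sqrt{2\ell}$. With probability at least $1-1/m$, all vectors of this case satisfy
$$\|Xh\|_2\ge c\sqrt{n\nu}-C\sqrt{s\nu\ell}.$$
For large $C_0$, this is at least a constant times $\sqrt{d'}$.

**3) Vectors with $\|h_H\|_2^2>1/2$.** This case occurs only if $t_0\ge1$. For $j\in H$, round $h_j$ towards zero to a signed power of two, denoted $g_j$. Then $\|g\|_2\le1$ and $g_jh_j\ge h_j^2/2$. There are at most $m$ possible values of $g_j$, so there are at most $m^{3t_0}$ pairs $(H,g)$.

Define $w\in\mathbb R^n$ as follows. If $j$ is the only index in $H$ with $X_{ij}\ne0$, set $w_i=X_{ij}g_j$. In all other rows set $w_i=0$.

By Step 1, each $j\in H$ is this sole index in at least $d'/2-15\nu d't_0\ge d'/4$ rows. Hence
$$\|w\|_\infty\le1,\qquad\|w\|_2^2\le2d',\qquad\langle w,Xh_H\rangle\ge d'/16. \tag{9}$$

**4) The small entries cannot cancel (9).** Let $\varphi$ clip its argument to $[-\tau,\tau]$. Put $a_k=\sum_iX_{ik}w_i$ for $k\notin H$, and $a_k=0$ for $k\in H$. Then
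$$|\langle w,Xh_{H^c}\rangle|\le Z(H,g):=\sup_{h'\in T}\Big|\sum_ka_k\varphi(h'_k)\Big| .$$

Fix $(H,g)$ and condition on the columns in $H$, assuming $\|w\|_2^2\le2d'$. The $a_k$ are then independent and symmetric. By (T3) and (T1),
$$EZ\le8\sqrt s\,E\|\Psi^Ta\|_\infty\le C\sqrt s\big(\sqrt{\nu d'\ell}+\ell\big)\le Cd'\sqrt{s\ell/N}.$$

The terms $X_{ik}w_i\varphi(h'_k)$ are bounded by $\tau$ and have total variance at most $2\nu d'$. Apply (T4) with $t=4t_0\ell$ and take a union bound over $(H,g)$. With probability at least $1-1/m$, all pairs with $\|w\|_2^2\le2d'$ satisfy
$$Z\le C\Big(d'\sqrt{s\ell/N}+\sqrt{d'\ell}+\ell/\sqrt\nu\Big)\le Cd'\Big(\sqrt{s\ell/N}+(\ell/N)^{1/4}\Big).$$
The second inequality uses $q\ge\sqrt{\ell/N}$.

For large $C_0$ this gives $Z\le d'/32$. By (9),
$$\|Xh\|_2\ge\frac{\langle w,Xh\rangle}{\|w\|_2}\ge\frac{d'/32}{\sqrt{2d'}} .$$
The five failure probabilities sum to at most $5/m$. $\square$

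### B. Proof of Theorem 2

Every column of $\Phi$ sums to at most $2d/D\le1$. Put $A=\Phi\Psi$, $h=\theta^\star-\theta$ and $e=y-A\theta$. The triangle inequality gives
$$\|\theta^\star\|_1\ge\|\theta\|_1+\|h\|_1-2\sqrt s\|h\|_2-2\|\theta-\theta_s\|_1$$
and $\|y-A\theta^\star\|_2\ge\|Ah\|_2-\|e\|_2$. Comparing the objective in (4) at $\theta^\star$ and at $\theta$ therefore gives
$$\|h\|_1+\lambda\|Ah\|_2\le2\sqrt s\|h\|_2+2\|\theta-\theta_s\|_1+2\lambda\|e\|_2 .$$
By (3), applied to $\Psi h$, the left side is at least $4\sqrt s\|h\|_2$. Hence
$$\|h\|_2\le\frac{\|\theta-\theta_s\|_1}{\sqrt s}+\frac{4C_1D}{\sqrt d}\|e\|_2 .$$
Finally,
$$E\|e\|_2^2=\|\Phi x\|_1+\sigma^2N\le\frac{2dI}{D}+\sigma^2N\le\frac{2d\,\mathcal E}{D^2}.$$
Minkowski's inequality completes the proof. $\square$

### C. Proof of Theorem 3

**1) The score bound.** Let $J$ be the Poisson component of the measurement. Differentiating and shifting the series for $p_\gamma$ gives
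$$r=\frac{p_\gamma(y-1)}{p_\gamma(y)}=\frac{E[J\mid y]}{\gamma}=E\big[e^{(y-J-1/2)/\sigma^2}\,\big|\,y\big].$$
Jensen's inequality yields $\sigma^2\log r\ge y-\gamma r-1/2$.

In the same way, $1/r=E[e^{-(y-J-1/2)/\sigma^2}\mid y-1]$, where the conditioning is on the observed value $y-1$. Hence
$$\sigma^2\log r\le y-1/2-E[J\mid y-1].$$
The law of $J+1$ given $y-1$ is the size-biased law of $J$ given $y$. Therefore
$$E[J\mid y-1]+1=\frac{E[J^2\mid y]}{E[J\mid y]}\ge\gamma r .$$
This proves (5).

**2) The likelihood ratio.** For $\sigma=0$, the divergence equals $e^{\beta^2/\gamma}-1\le2\beta^2/\gamma$. Now let $\sigma\ge1$, and put
$$v=\gamma+\sigma^2,\qquad Y=y-\gamma,\qquad W=|Y|+2\sqrt v .$$
For $\gamma'\in[\gamma,\gamma+\beta]$, let $r'$ be the corresponding value of $r$. By (5),
$$|\gamma'(r'-1)+\sigma^2\log r'|\le W ,$$
and the two terms have the same sign.

If $r'\le1$, it follows that $1-r'\le W/v$. If $r'\ge1$, it follows that $r'-1\le W/\gamma$ and $\log r'\le W/v$. Integrating over $\gamma'$, the ratio $L=p_{\gamma+\beta}/p_\gamma$ satisfies
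$$|\log L|\le\min\{\beta(e^{W/v}-1),\ W/20\}.$$

**3) The divergence.** We use $(L-1)^2\le(\log L)^2e^{2|\log L|}$. Under $P_\gamma$,
$$\log Ee^{tY}=\gamma(e^t-1-t)+\sigma^2t^2/2 .$$
So every fixed exponential moment of $|Y|/\sqrt v$ is bounded uniformly over $v\ge1$.

On $\{W\le4v\}$ we have $|\log L|\le14\beta W/v\le14W/\sqrt v$. This event contributes at most $C\beta^2/v$ to $E(L-1)^2$.

On $\{W>4v\}$ we have $|Y|>2v$ and $W\le2|Y|$. Thus
$$(L-1)^2\le\beta^2e^{4|Y|/v+|Y|/5}.$$
If $v<20$, the expectation of the right side is at most $C\beta^2$. If $v\ge20$, its expectation on this event is at most
$$\beta^2e^{-1.2v}Ee^{|Y|}\le2\beta^2e^{(e-3.2)v}.$$
Both bounds are at most $C\beta^2/v$. $\square$

### D. Proof of Theorem 4

Taking $C_K$ large in (6) makes $m$ large, which we use freely. In this proof, "with high probability" means with failure probability at most $C/m$.

If $d<\ell/4$, a column vanishes with probability $(1-q)^N\ge e^{-2d}\ge m^{-1/2}$. With high probability, two point pixels $j,j'$ have zero columns. The signals $Ie_j$ and $Ie_{j'}$ then give identical data, so $\mathcal M\ge I^2/2$.

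From now on $d\ge\ell/4$. In particular, $q\ge1/N$ and $q\ge1/(4Ks)$.

**1) The amplitude of a faint source.** Put $\gamma_-=Iq/(4D)$ and $c_1=\min\{1/4,1/(20C_2)\}$. Define
$$b=\min\Big\{D\sqrt{c_1(\gamma_-+\sigma^2)\ell/d},\ \frac{I}{320Ks}\Big\},\qquad\beta=\frac bD .$$
Then $\beta\le\gamma_-/20$ and $\beta^2\le\gamma_-+\sigma^2$. Theorem 3 gives
$$\chi^2(P_{\gamma+\beta}\|P_\gamma)\le\frac{\ell}{20d}\qquad\text{for all }\gamma\ge\gamma_-. \tag{10}$$
Since $N\le Ks\ell$, we also have
$$sb^2\ge c_K\min\{\mathcal E,I^2/s\}. \tag{11}$$

**2) Hiding one faint source.** Fix a vector $\gamma$ with at most $N$ entries, all at least $\gamma_-$. Let $z,z_1,\dots,z_M$ be independent vectors with independent Bernoulli($q$) entries. We claim that
$$E\,\mathrm{TV}\Big(\frac1M\sum_jP_{\gamma+\beta z_j},\ E_zP_{\gamma+\beta z}\Big)\le\frac12\sqrt{\frac{m^{1/20}}{M}}. \tag{12}$$

Let $L_z=dP_{\gamma+\beta z}/dP_\gamma$. For each $y$, the variance of $M^{-1}\sum_jL_{z_j}(y)$ is at most $E_zL_z(y)^2/M$. By (10),
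$$E_z\int L_z^2\,dP_\gamma\le\Big(1+\frac{q\ell}{20d}\Big)^N\le m^{1/20}.$$
The Cauchy-Schwarz inequality gives (12).

**3) Groups of pixels.** Put $n=\lfloor s/4\rfloor$. Among the point pixels choose $4n+1$ disjoint groups, each of size at least $m/N\ge m^{4/5}$. Reserve one group. Assign $2n$ groups to each of two hypotheses $\omega\in\{0,1\}$.

With high probability, every row is open on at least a fraction $q/2$ of the field. A uniform field of total intensity at least $I/2$ then contributes at least $\gamma_-$ to every measurement.

Steps 4 to 6 assume $u\ge10$. The easier case $u<10$ is handled at the end of Step 6. Note that $u\ge10$ implies
$$q\le1/10,\qquad qd=\ell/u^2\le\ell/100 .$$

**4) Two bright pixels.** Pair up the columns of the reserved group. For a pair, let $R_0$ be the set of rows in which only the first column is open. Define $R_1$ likewise for the second column.

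The sum $|R_0|+|R_1|$ is binomial with parameters $N$ and $2q(1-q)\le1/2$. It is even with probability at least $1/2$, and it lies in $[d,4d]$ with probability at least $0.9$. Given an even sum, an equal split has probability at least $1/(N+1)$.

Hence, with high probability, some pair satisfies
$$|R_0|=|R_1|=\rho\in[d/2,2d].$$
Take the first such pair, call its pixels $j_0,j_1$, and put $R=R_0\cup R_1$. The columns of $j_0$ and $j_1$ agree outside $R$. Moreover,
$$(1-q)^{|R|}\ge e^{-4.4qd}\ge m^{-1/20}.$$

**5) Pools of faint sources.** Set $\kappa=\lfloor\ell/(10\log u)\rfloor$. Since $100\le u^2\le N\le m^{1/5}$,
$$\kappa\ge1,\qquad\frac{\ell}{20\log u}\le\kappa\le\frac{\ell}{23}\le\rho .$$

Consider the groups of hypothesis $\omega$.

- In each of the first $n$ groups, the *main pool* consists of the columns with exactly $\kappa$ ones in $R_{1-\omega}$ and none in $R_\omega$.
- In each of the other $n$ groups, and for each $i\in R_{1-\omega}$, the *pool of row $i$* consists of the columns whose only one in $R$ is in row $i$.

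A column belongs to a main pool with probability at least
$$(\rho q/\kappa)^\kappa m^{-1/20}\ge u^{-2\kappa}m^{-1/20}\ge m^{-1/4}.$$
It belongs to a given row pool with probability at least $qm^{-1/20}\ge m^{-1/4}$. With high probability, every pool therefore has at least $m^{11/20}/2$ members.

**6) The two priors.** Define
$$\mu=\frac{n\kappa}{\rho},\qquad n_*=\big\lceil\mu+2\sqrt{\mu\ell}+2\ell\big\rceil,\qquad n''=\rho n_*-n\kappa .$$
We have $\rho\le2d\le\sqrt{Ks}\,\ell$. The assumption $s\ge C_K\ell^6$ thus gives $\kappa\rho\ell\le n/16$, and so
$$0\le n''\le2\sqrt{n\kappa\rho\ell}+3\rho\ell\le n .$$
It follows that $n_*\le n(\kappa+1)/\rho\le2n$.

Under hypothesis $\omega$, first draw one column uniformly from each of the $n$ main pools. Let $n_i$ be the number of these columns that are open in row $i\in R_{1-\omega}$. Call the draw *balanced* if $n_i\le n_*$ for all such $i$.

Given the membership of the main pools, the selected patterns on $R_{1-\omega}$ are independent uniform $\kappa$-subsets. Each $n_i$ is thus binomial with mean $\mu$. By Bernstein's inequality, the probability of an unbalanced draw, averaged over the mask, is at most $Nm^{-2}\le1/m$.

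Next draw $n''$ further columns, one from each of $n''$ unused groups of hypothesis $\omega$. After a balanced draw, choose $n_*-n_i$ of them uniformly from pools of row $i$, for each $i\in R_{1-\omega}$. These numbers sum to $n''$. After an unbalanced draw, use the pools of one fixed row.

Let $S$ be the set of all $n'=n+n''$ selected pixels, and put $a=n_*b$. The signal is
$$x=a\,e_{j_\omega}+b\sum_{j\in S}e_j+(I-a-n'b)\frac{\mathbf 1_{\rm field}}{|{\rm field}|}. \tag{13}$$
It has at most $2n+2\le s$ non-zero coefficients in $\Psi_0$. Also $a+n'b\le sb\le I/2$. Hence $x\in\mathcal X$, and the field contributes at least $\gamma_-$ to each row.

If $u<10$, take $R=\emptyset$, $a=0$ and $n'=n$. Draw one pixel uniformly from each of $n$ groups of hypothesis $\omega$, and use (13) without its first term. Every draw counts as balanced.

**7) The priors produce nearly the same data.** Let $\Pi_\omega$ be the law of $y$ under prior $\omega$, given the mask.

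*Rows in $R$.* After a balanced draw, each row of $R_\omega$ receives $\beta n_*$ from the bright pixel and nothing from $S$. Each row of $R_{1-\omega}$ receives $\beta n_*$ from $S$ and nothing from the bright pixel. The field is the same under both hypotheses. So the measurements in $R$ have one fixed law, independent of $\omega$ and $S$.

*Rows outside $R$.* Condition on the reserved group, the field columns, and the entries of $B$ in the rows $R$. This determines all the pools and all the high-probability events above. The other entries of the $4n$ groups remain independent Bernoulli($q$) variables.

Outside $R$, replace the selected columns by fresh Bernoulli($q$) vectors, one at a time, starting with the last. Consider one replacement, and fix the earlier selections and the fresh vectors already inserted. Together with the field and the bright pixel, they determine a mean vector $\gamma\succeq\gamma_-\mathbf 1$. They also determine the pool in use.

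That pool lies in a group of its own, so its entries outside $R$ are independent of $\gamma$. By (12) and convexity of total variation, the replacement changes the law by at most $m^{-1/4}$ in expectation.

After all $n'\le s/2$ replacements, the law does not depend on $\omega$. Indeed, $n'$ and the field are the same under both hypotheses, and the two bright columns agree outside $R$.

Let $G$ be the intersection of the high-probability events. Adding the errors for both hypotheses, including those from unbalanced draws, gives
$$E\big[\mathrm{TV}(\Pi_0,\Pi_1)\mathbf 1_G\big]\le\frac2m+s\,m^{-1/4}\le Cm^{-1/20}.$$
By Markov's inequality, with probability at least $1-Cm^{-1/20}$ both $G$ and $\mathrm{TV}(\Pi_0,\Pi_1)\le1/2$ hold.

**8) Conclusion.** Signals from different priors have the same field and disjoint sets of point sources. Their squared distance is
$$\Delta^2=2a^2+2n'b^2 .$$
Given any estimator, guess the prior whose support is nearer to its output. This guess is wrong with average probability at least $(1-\mathrm{TV}(\Pi_0,\Pi_1))/2\ge1/4$. A wrong guess implies an error of at least $\Delta/2$. Therefore $\mathcal M\ge\Delta^2/16$.

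If $u<10$, then (11) gives (7). If $u\ge10$, then $d^2=N\ell/u^2$ gives
$$a^2\ge\frac{n^2\kappa^2b^2}{4d^2}\ge c\,sb^2\,\frac{s\ell}{N}\,\frac{u^2}{\log^2u}\ge c_K\,sb^2\frac{u^2}{\log^2u}.$$
Together with (11), this proves (7). $\square$

### E. Proofs of Corollary 5 and Proposition 6

**Corollary 5.** Statement 1 follows from Theorem 2.

For the lower bounds, we may assume $\sigma=0$ or $\sigma\ge1$. To see this, note that for $0<\sigma<1$ the data can be simulated from Poisson data. The intensity condition also gives $I\ge N/K$, so $I+\sigma^2N\le(1+K)I$ in that case.

For $D\ge d$ we have
$$\mathcal E\ge d(I+\sigma^2N)=u^{-1}\sqrt{N\ell}\,(I+\sigma^2N).$$
The function $u^{-1}+u/\log^2(e+u)$ is bounded below on $(0,\infty)$. The intensity condition gives
$$I^2/s\ge\sqrt{N\ell/K}\,(I+\sigma^2N).$$
Theorem 4 now proves statement 2.

Under the stronger intensity condition, $\min\{\mathcal E,I^2/s\}\ge d(I+\sigma^2N)$. When $D=N$, this minimum is at least $N(I+\sigma^2N)$. These inequalities and Theorem 4 give statements 3 and 4. $\square$

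**Proposition 6.** Put $\gamma=\Phi x$. For $\alpha\ge0$ and $\alpha'>0$ we have
$$(\sqrt\alpha-\sqrt{\alpha'})^2\le(\alpha-\alpha')^2/\alpha' .$$
The squared residual of the true signal in (8) therefore has mean at most $\sum_i(\gamma_i+\sigma^2)/(\gamma_i+c_\sigma)\le N$. By Markov's inequality, the residual is at most $\frac32\sqrt N$ with probability at least $5/9$.

Let $\delta=\frac12\sqrt{N/I}\le1$. The same inequality and flux preservation give
$$\big\|\sqrt{\gamma+c_\sigma}-\sqrt{(1-\delta)\gamma+c_\sigma}\big\|_2^2\le\delta^2\sum_i\gamma_i\le N/4 .$$
On the event above, $(1-\delta)Ie_1$ is thus feasible. Every minimizer has $\ell_1$ norm at most $(1-\delta)I$, so its first coordinate is wrong by at least $\delta I=\frac12\sqrt{NI}$. $\square$
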